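# The Value of Reward Shaping and the Most Informative Reward of a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the choice among equivalent rewards can change the optimal regret $K(M)\ln T$ of a communicating Markov decision process (MDP). We show that $K(M)$ is the sum of a term that potential-based shaping leaves exactly unchanged and a remainder of at most $48(1+\kappa)SA$, where $\kappa$ is the maximum expected hitting cost (MEHC) of Dai and Walter. Hence a single learner that sees only the original reward comes within $48(1+\kappa)SA\ln T$, asymptotically, of every consistent learner helped by any potential, however small the gaps are. Shaping that preserves the reward range changes $K(M)$ by a factor of at most $1+\kappa/(1-\rho^*)$, where $\rho^*$ is the optimal average reward. Both bounds are attained up to constants. Other equivalent rewards can help without limit. For every MDP, we construct one that is the most informative up to a logarithmic factor and an additive $SA$.

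## 1 Introduction

In average reward reinforcement learning (RL), many reward functions assign the same value to every policy. Dai and Walter [DW19] asked whether some of them are more *informative* than others, in the sense of being easier to learn from. They introduced MEHC, showed that it can replace the diameter in the regret bound of UCRL2 [JOA10], and proved that potential-based reward shaping (PBRS) [NHR99] moves it by at most a factor of two.

That result concerns an upper bound for one family of algorithms. It leaves open what shaping does to regret itself, and whether another learner could gain more. It also requires the shaped reward to stay in the original range, and it does not say which equivalent reward is best.

We answer these questions for the *optimal* regret $K(M)\ln T$ of an MDP with $S$ states and $A$ actions. The coefficient $K(M)$ has no known closed form. It can be arbitrarily large when $S$, $A$ and $\kappa$ are fixed, because two policies can be nearly tied. Our main theorem shows that PBRS leaves all of this unbounded part in place.

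The main contributions are the following.

- We split $K(M)$ into a shaping-invariant term and a remainder of at most $48(1+\kappa)SA$ (Theorem 1).
- We deduce an additive limit on the value of an arbitrary potential, and prove a multiplicative limit for potentials that preserve the range (Theorem 2). Both limits are attained (Theorem 3). In particular, the factor of two does not extend to regret, where the factor can be of order $S$.
- We show that the regret under the best equivalent reward is governed by a linear program, the *cover cost*, and we construct such a reward (Theorem 4).

Proofs are in Appendix A.

### 1.1 Related work

Instance-optimal regret goes back to [LR85, BK97, GL97]. For communicating MDPs, Boone and Maillard [BM25] identified the program that defines $K(M)$, and Boone [Boo25] gave a learner that attains it. In their model the reward and the next state are independent, a property that shaping destroys. We therefore prove the version we need (Proposition 1), following their lower bound and the test-then-commit pattern of [DM23]. We do not count it among our contributions.

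Several ingredients have precedents. For a bandit with bounded rewards, the most confusing alternative reweights the known outcomes and may add an atom at the top of the range [HT10]. Theorem 1 separates these two effects in an MDP, where an alternative can change many state-action pairs at once and samples must be collected along a trajectory. Variance-dependent upper bounds [ZB19, SJ19, ZZC26] have a similar shape, with the range confined to a lower-order term. They lose at least a constant factor in the leading term, so they do not control the difference between two optimal regrets. For that, the constant in front of the invariant term must be exactly one.

Earlier theory of shaping mostly studies particular algorithms. Shaping amounts to an initialization of Q-learning [Wie03], has been examined under $\epsilon$-greedy exploration [DMM+22], and can prune the state space of an optimistic learner when the potential is known to approximate the optimal value [GPZ+22]. Criteria for informativeness are proposed in [DKS24]. Using advantages as rewards is an old idea [NHR99, AGW+19]. What is new in Theorem 4 is the choice of potential and the proof that no equivalent reward does much better.

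## 2 Results

### 2.1 Markov decision process and hitting cost

An MDP $M$ has finite state and action spaces $\mathcal S$ and $\mathcal A$. Playing a *pair* $x=(s,a)\in\mathcal X:=\mathcal S\times\mathcal A$ produces an *outcome* $(r,s')\in[0,1]\times\mathcal S$ with law $\nu_x$. We write $\bar r_x$ for the mean reward and $p(\cdot|x)$ for the law of the next state. The reward may depend on the next state.

The true MDP is communicating and has finitely many possible outcomes. The learner is not told what they are, and must also cope with communicating MDPs whose reward laws are arbitrary.

Let $\rho^*=\rho^*(M)$ be the optimal average reward, and put $\ell:=1-\rho^*$.

**Definition 1** (Maximum expected hitting cost, [DW19]). With $h_{s'}$ the first time at which the state is $s'$,
$$\kappa=\kappa(M):=\max_{s,s'}\ \min_{\pi:\mathcal S\to\mathcal A}\ \mathbb E^\pi_s\sum_{t<h_{s'}}(1-r_t).$$

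For a potential $u:\mathcal S\to\mathbb R$, define
$$Y_u:=r-\rho^*+u(s')-u(s),\qquad \Delta_u(x):=-\mathbb E_{\nu_x}Y_u .$$
We call $\Delta_u(x)$ the *gap* of $x$ under $u$. We call $u$ a *certificate* if all its gaps are nonnegative.

A *circulation* is a vector $\mu\in\mathbb R_{\ge0}^{\mathcal X}$ with $\sum_a\mu_{s,a}=\sum_x\mu_xp(s|x)$ for all $s$. Its *cost* is
$$c(\mu):=\sum_x\mu_x(\rho^*-\bar r_x)=\sum_x\mu_x\Delta_u(x),$$
where the second equality holds for every $u$. A pair is *optimal* if some circulation of cost zero charges it. We write $\mathcal X^*$ for the set of optimal pairs.

### 2.2 Regret, and its optimal coefficient

The expected regret of a learner $\mathfrak L$ is $\mathrm{Reg}(M,\mathfrak L,T):=T\rho^*-\mathbb E\sum_{t<T}r_t$. The initial state is arbitrary, and learners may know $T$. A learner is *consistent* on a class of MDPs if, on each of them, its regret is $O(T^\alpha)$ for every $\alpha>0$.

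An MDP $M'$ with laws $\nu'_x$ is an *alternative* to $M$ if

- $\nu'_x=\nu_x$ for all $x\in\mathcal X^*$,
- every $\mathrm{KL}(\nu_x\|\nu'_x)$ is finite, and
- $\rho^*(M')>\rho^*$.

The alternative is *internal* if every $\nu'_x$ has the same support as $\nu_x$. Put $I_\mu(M'):=\sum_x\mu_x\mathrm{KL}(\nu_x\|\nu'_x)$.

**Definition 2** (Regret coefficients). A circulation $\mu$ is *feasible* if $I_\mu(M')\ge1$ for every alternative $M'$. It is *internally feasible* if this holds for every internal alternative. Let $K(M)$ and $K_0(M)$ be the infimum of $c(\mu)$ over feasible and internally feasible circulations, respectively.

**Proposition 1** (Optimal regret, after [BM25, Boo25]).

(a) A learner that is consistent on all communicating MDPs has $\liminf_T\mathrm{Reg}(M,\mathfrak L,T)/\ln T\ge K(M)$. If it is consistent on the MDPs with the same supports as $M$, the bound holds with $K_0(M)$.

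(b) One learner $\mathfrak L^*$ is consistent on all communicating MDPs and has $\limsup_T\mathrm{Reg}(M,\mathfrak L^*,T)/\ln T\le K(M)$ for every $M$ with finitely many outcomes.

We therefore regard a reward as more informative when its coefficient $K$ is smaller.

### 2.3 Separating noise from hitting cost

The coefficient $K_0$ pays for estimating the probabilities of outcomes that do occur. The rest of $K$ pays for ruling out outcomes that never occur, such as a hidden shortcut. When two policies are nearly tied, even a very rare shortcut could reverse their order, so one might expect the second price to grow as well. It does not.

**Theorem 1** (Decomposition of the optimal regret). For every communicating MDP with finitely many outcomes,
$$K_0(M)\ \le\ K(M)\ \le\ K_0(M)+48\,(1+\kappa)\,SA .$$

To exclude useful shortcuts, we would like to sample each pair about $\kappa/\Delta_v(x)$ times per unit of $\ln T$, for some certificate $v$. That would cost about $\kappa$ per pair. However, the gaps of the optimal bias can vanish outside $\mathcal X^*$, and prescribed sample counts need not be realizable along a trajectory. A suitable potential removes both obstacles.

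**Lemma 1** (Balanced potential). Let $\rho^*<1$, and let $\omega:(0,\infty)\to(0,\infty)$ be continuous with $\int_0^1\omega=\infty$. There are a certificate $v$ and a circulation $\mu$ such that
$$\Delta_v(x)>0\quad\text{and}\quad\mu_x=\omega(\Delta_v(x))\qquad\text{for all }x\notin\mathcal X^*.$$

For $\omega(\Delta)=1/\Delta$, this $v$ is the analytic center [Son86] of the polytope of certificates.

The remaining difficulty is that an alternative can combine shortcuts with reweighting at many pairs. We remove its shortcuts and slightly amplify its reweighting. We then join a certificate for the resulting MDP to $v$ through a concave function, whose curvature absorbs the noise in their difference.

### 2.4 The value of potential-based reward shaping

Shaping with a potential $\varphi$ replaces each reward $r$ by $r+\varphi(s')-\varphi(s)$ and gives an MDP $M^\varphi$. It changes the total reward of any trajectory by at most $\mathrm{sp}(\varphi):=\max\varphi-\min\varphi$. We call $\varphi$ *admissible* if the rewards of $M^\varphi$ lie in $[0,1]$.

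Shaping relabels the outcomes of each pair bijectively. It preserves divergences, average rewards, circulations and costs. Since internal alternatives do not involve the reward range,
$$K_0(M^\varphi)=K_0(M)\qquad\text{for every }\varphi,\text{ admissible or not.}\tag{1}$$

**Theorem 2** (Optimal regret under PBRS).

(a) Let $\varphi$ be any potential, and let $\mathfrak L$ be any learner that is consistent on the MDPs with the same supports as $M^\varphi$. Then
$$\limsup_T\frac{\mathrm{Reg}(M,\mathfrak L^*,T)}{\ln T}\le\liminf_T\frac{\mathrm{Reg}(M^\varphi,\mathfrak L,T)}{\ln T}+48(1+\kappa)SA .$$
For admissible $\varphi$, we have $K(M)-K(M^\varphi)\le48(1+\kappa)SA$.

(b) If $\varphi$ is admissible and $\rho^*<1$, then
$$\Lambda^{-1}K(M)\le K(M^\varphi)\le\Lambda K(M),\qquad\Lambda:=1+\frac{\mathrm{sp}(\varphi)}{1-\rho^*}\le1+\frac{\kappa}{1-\rho^*}.$$

In (a), both $\varphi$ and $\mathfrak L$ may be chosen with full knowledge of $M$.

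For admissible $\varphi$ we may also exchange the two MDPs, because $\kappa(M^\varphi)\le2\kappa(M)$ when $\rho^*<1$ [DW19, Theorem 2]. It follows that $K(M^\varphi)/K(M)\to1$, uniformly in admissible $\varphi$, whenever $K(M)\to\infty$ with $\kappa$, $S$ and $A$ bounded.

Shaping can nevertheless help a great deal. Consider a deterministic cycle on which a run of zero rewards is followed by a run of unit rewards, with some slightly worse actions along the second run. A learner must check that none of these actions occasionally jumps back to the start of that run. After shaping the cycle to have constant reward, such a jump is worth little and needs far fewer checks. This example gives the first part of the next result.

**Theorem 3** (Both limits are attained). Let $A\ge2$.

(a) For all integers $S\ge8$ and $1\le n\le S/2$, there are an MDP with $\kappa=n$ and an admissible $\varphi$ such that
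$$K(M)-K(M^\varphi)\ge\frac{\kappa SA}{32}\qquad\text{and}\qquad K(M)\ge\frac16\Big(1+\frac\kappa{1-\rho^*}\Big)K(M^\varphi).$$

(b) For all $S\ge3$ and $H\ge1$, there are an MDP with $H\le\kappa\le H+1$ and an admissible $\varphi$ such that
$$K(M)-K(M^\varphi)\ge\frac{HSA}{7\ln(6H)} .$$

Thus the largest possible saving from shaping is $\Theta(\kappa SA)\ln T$ when $1\le\kappa\le S/2$. For larger $\kappa$ the same holds up to a factor of $\ln\kappa$.

### 2.5 The most informative reward

Following [DW19], two rewards on the same transitions are *$\Pi$-equivalent* if they give each policy the same average reward from each state. This class is larger than the class of shaped rewards, and a toy example shows that the difference matters.

Take three states $0,+,-$ and $0<g\le1/10$. At state $0$, one action stays and pays $1/2$. The other pays $1/2-g$ and moves to $+$ or $-$ with equal probability. State $\pm$ pays $1/2\pm1/4$ and returns to $0$.

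Raising the probability of $+$ to $1/2+3g$ gives an internal alternative at divergence at most $36g^2$. Hence $K_0\ge1/(36g)$ under every potential. Now shape with $\varphi(0)=0$ and $\varphi(\pm)=\pm1/4$, and replace each shaped reward by its mean. No reward then exceeds $\rho^*=1/2$, so $K_0=0$, and Theorem 1 bounds $K$ by an absolute constant. The last step changed neither transitions nor mean rewards. No parameter that depends only on those can therefore determine informativeness.

We now find the limit of reward design in any MDP. In this subsection rewards may lie in $[-R,1]$ for a known $R\ge0$. Proposition 1 holds with the same proof. Widening the range downward does not change the $K$ of a given MDP, since clipping the rewards of an alternative from below neither raises its divergences nor lowers its average reward.

**Definition 3** (Cover cost). $C(M):=\min\{c(\mu):\mu\text{ is a circulation and }\mu_x\ge1\text{ for all }x\}$.

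This is the least regret at which every pair can be played once on average. Playing each pair and returning to its state shows that $C(M)\le(1+\kappa)SA$.

**Theorem 4** (Optimal reward design). Let $\rho^*<1$ and $C:=C(M)>0$. Every $M'$ obtained from $M$ by a $\Pi$-equivalent reward with finitely many values satisfies
$$K(M')\ge\frac{C}{\ln(1+C/\ell)} .$$
Let $v$ be the potential of Lemma 1 for $\omega(\Delta)=\frac12+\ell/\Delta$. The deterministic reward $r^\circ_x:=\rho^*-\Delta_v(x)\in[-\kappa,\rho^*]$ is $\Pi$-equivalent to the original, and its MDP $M^\circ$ satisfies
$$K(M^\circ)\le\frac C2+\ell\,SA .$$

If $\rho^*=1$ or $C=0$, there are no alternatives and $K=0$ for every equivalent reward. The potential $v$ is found by maximizing a concave function of $S$ variables.

## 3 Discussion

A reward can be informative in two ways. It can make unobserved transitions less tempting, and it can reduce the noise in comparisons between policies. For an optimal learner, PBRS does only the first, and MEHC measures the most this can be worth. The second requires a change such as averaging the shaping term over the next state, which uses knowledge of the transitions. With the right potential, averaging removes all dependence on inverse gaps and leaves essentially the cost of trying every action.

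Theorem 1 also limits other kinds of help. Revealing the transition graph and all possible reward values saves an optimal learner at most $48(1+\kappa)SA\ln T$, asymptotically.

Our results concern the coefficient of $\ln T$. We make no claim about short horizons or about the running time of $\mathfrak L^*$, and a suboptimal algorithm may gain more from shaping than an optimal one. The logarithmic gaps in Theorems 3(b) and 4 remain. So does optimal design when rewards must also stay nonnegative.

## A Detailed proofs

### A.1 Preliminaries

We use the linear programming theory of MDPs [Put94, Chapters 8–9]. Every circulation is a nonnegative combination of stationary laws of recurrent classes of deterministic policies. For any MDP $M'$ and number $\rho$, the following are equivalent:

- no policy has average reward above $\rho$ from any state;
- every circulation $f$ of $M'$ has $\sum_xf_x(\bar r'_x-\rho)\le0$;
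- some $u$ has $\mathbb E_{\nu'_x}[r-\rho+u(s')-u(s)]\le0$ at every pair.

For $\rho=\rho^*(M)$, we call the sum in the second item the *surplus* of $f$.

Every certificate has zero gaps on $\mathcal X^*$. By strict complementarity, some certificate $v_0$ has positive gaps at all other pairs. Telescoping shows that regret equals $\sum_x\mathbb E[N_x]\Delta_{v_0}(x)+O(1)$, where $N_x$ counts the plays of $x$.

An alternative must have $\mathbb E_{\nu'_x}Y_{v_0}>0$ at some $x\notin\mathcal X^*$. Pinsker's inequality bounds its divergence there from below, so $K(M)<\infty$.

To *pad* a pair $x=(s,a)$ with weight $\beta\ge0$ is to replace its law $\nu'_x$ by $(\nu'_x+\beta\delta_{(1,s)})/(1+\beta)$. This adds a self-loop with reward one, and it raises $\mathrm{KL}(\nu_x\|\nu'_x)$ by at most $\ln(1+\beta)$. A circulation $f$ remains a circulation once $f_x$ is multiplied by $1+\beta$, and its surplus rises by $\beta f_x\ell$.

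The next lemma adapts the argument of [DW19, Lemma 1].

**Lemma 2** (Span). Let $\rho^*<1$. If $\mathbb E_{\nu_x}[r+u(s')-u(s)]\le1$ at every pair, then $\mathrm{sp}(u)\le\kappa$. In particular, this holds for certificates and admissible potentials.

*Proof.* Fix $s,s'$ and a policy of least expected hitting cost. It hits $s'$ almost surely, because a recurrent class avoiding $s'$ would accumulate cost at rate at least $\ell>0$. The process $u(s_t)-\sum_{i<t}(1-r_i)$ is a supermartingale. Stopping it at $h_{s'}$ gives $u(s')-u(s)\le\kappa$. ∎

**Lemma 3** (Joint certificate). Let $\mu$ be feasible. Let $M'$ agree with $M$ on $\mathcal X^*$, have finite divergences, and satisfy $I_\mu(M')<1$. Then some certificate $w$ of $M$ also has $\mathbb E_{\nu'_x}Y_w\le0$ at every pair. The same holds for internally feasible $\mu$ if $M'$ has the supports of $M$.

*Proof.* Form an extended MDP that offers each pair in two versions, with laws $\nu_x$ and $\nu'_x$. Any deterministic policy in it is a policy of a hybrid MDP $M''$ that uses one of the two laws at each pair. Since $I_\mu(M'')\le I_\mu(M')<1$, the hybrid is not an alternative, so $\rho^*(M'')\le\rho^*$. The equivalence above, applied to the extended MDP, gives $w$. ∎

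### A.2 Proof of Lemma 1

Let $G$ be an antiderivative of $\omega$, so that $G(0+)=-\infty$. By Lemma 2, certificates form a compact set modulo constants. Let $v$ maximize $\sum_{x\notin\mathcal X^*}G(\Delta_v(x))$ on this set. The objective is finite at $v_0$, so $v$ has positive gaps outside $\mathcal X^*$.

For $x=(s,a)$ and $d:\mathcal S\to\mathbb R$, put $L_x(d):=d(s)-\sum_{s'}p(s'|x)d(s')$. Then $\Delta_{v+d}(x)=\Delta_v(x)+L_x(d)$. If $L_x(d)=0$ for all $x\in\mathcal X^*$, then $v\pm\eta d$ are certificates for small $\eta$. Optimality of $v$ gives
$$\sum_{x\notin\mathcal X^*}\omega(\Delta_v(x))L_x(d)=0 .$$
This functional of $d$ is therefore a linear combination of the $L_x$ with $x\in\mathcal X^*$.

Consequently the values $\mu_x=\omega(\Delta_v(x))$ extend, by real numbers on $\mathcal X^*$, to a vector with $\sum_x\mu_xL_x=0$. That equation is flow conservation. Adding a large multiple of a circulation with support $\mathcal X^*$ makes the vector nonnegative. ∎

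### A.3 Proof of Theorem 1

We first show how to amplify a perturbation without leaving the support.

**Lemma 4** (Extrapolation). Let $\nu$ have finite support, let $k:=\mathrm{KL}(\nu\|\nu')<\infty$, and let $0\le\tau\le1/6$. There is a law $\nu''$ with the support of $\nu$ such that
$$\mathrm{KL}(\nu\|\nu'')\le\frac k{1-5\tau},\qquad\big\|\nu'-(1-\tau)\nu''-\tau\nu\big\|_1\le4k .$$

*Proof.* Expectations are under $\nu$. On the support of $\nu$, put $g:=\nu'/\nu-1$. The mass of $\nu'$ outside that support is $\xi:=-\mathbb Eg$. With the convex function $\psi(y):=y-\ln(1+y)\ge0$,
$$k=\mathbb E\psi(g)+\xi.\tag{2}$$

Let $g_1$ be $g$ clipped to $[-\frac12,\frac12]$. The tangents of $\psi$ at $1$ and at $-\frac12$ show that $|g-g_1|\le2\psi(g)$. Hence
$$|\mathbb Eg_1|\le\xi+\mathbb E|g-g_1|\le2k .$$
Scale down either the positive or the negative part of $g_1$ to obtain $g_2$ with $\mathbb Eg_2=0$. Then $\mathbb E|g_1-g_2|=|\mathbb Eg_1|\le2k$. Also $g_2$ lies between $0$ and $g$ pointwise, so $\psi(g_2)\le\psi(g)$.

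Set $\nu'':=\big(1+g_2/(1-\tau)\big)\nu$. Since $|g_2|/(1-\tau)\le3/5$, this is a law with the support of $\nu$. The norm in the statement equals $\xi+\mathbb E|g-g_2|\le4k$.

Finally, $\psi(y)\ge y^2/(2+2y)$ for $y\ge0$, and $\psi(y)\ge y^2/2$ for $y\le0$. Thus $y\psi'(y)=y^2/(1+y)\le5\psi(y)$ for $y\ge-3/5$. Integrating this inequality gives
$$\mathrm{KL}(\nu\|\nu'')=\mathbb E\,\psi\Big(\frac{g_2}{1-\tau}\Big)\le\frac{\mathbb E\psi(g_2)}{(1-\tau)^5}\le\frac k{1-5\tau}.\qquad∎$$

*Proof of Theorem 1.* The first inequality is immediate. If $\rho^*=1$, there are no alternatives and both coefficients vanish. So assume $\rho^*<1$, and put $B:=1+\kappa$.

Apply Lemma 1 with $\omega(\Delta)=48B/\Delta$. It gives a certificate $v$ and a circulation $\mu^+$ with
$$c(\mu^+)=48B\,|\mathcal X\setminus\mathcal X^*|\le48BSA .$$
Let $\mu$ be internally feasible. It suffices to prove that $\mu+\mu^+$ is feasible.

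Suppose instead that an alternative $M'$ has $I_\mu(M')+I_{\mu^+}(M')<1$. Write $k_x:=\mathrm{KL}(\nu_x\|\nu'_x)$ and $\tau:=I_{\mu^+}(M')/6<1/6$. Then
$$I_\mu(M')<1-6\tau,\qquad4Bk_x\le\frac\tau2\Delta_v(x)\quad\text{for all }x.\tag{3}$$
The second inequality follows from $\mu^+_xk_x\le6\tau$ outside $\mathcal X^*$, and from $k_x=0$ on $\mathcal X^*$. We will construct a potential proving that $\rho^*(M')\le\rho^*$.

*A certificate with slack.* Apply Lemma 4 at each pair. The resulting MDP $M''$ has the supports of $M$ and agrees with $M$ on $\mathcal X^*$. By (3), $I_\mu(M'')<1$. Lemma 3 gives a certificate $w$ with $\mathbb E_{\nu''_x}Y_w\le0$ at every pair.

By Lemma 2, the values of $Y_w$ at a fixed pair lie in an interval of length $B$, whatever the outcome in $[0,1]\times\mathcal S$. The norm bound of Lemma 4 therefore gives
$$\mathbb E_{\nu'_x}Y_w\le(1-\tau)\mathbb E_{\nu''_x}Y_w+\tau\,\mathbb E_{\nu_x}Y_w+2Bk_x\le-\tau\Delta_w(x)+2Bk_x.\tag{4}$$

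*Joining the two potentials.* Let $z:=v-w$. By Lemma 2, we may add a constant so that $0\le z\le2B$. Define
$$u:=w+\tau\Big(z-\frac{z^2}{8B}\Big).$$
Fix $x=(s,a)$ and put $d:=z(s')-z(s)$. Expanding the square gives
$$Y_u=Y_w+\alpha d-\frac{\tau d^2}{8B},\qquad\alpha:=\tau\Big(1-\frac{z(s)}{4B}\Big)\in\Big[\frac\tau2,\tau\Big].\tag{5}$$
Moreover, $|d|\le2B$ and $\mathbb E_{\nu_x}d=\Delta_w(x)-\Delta_v(x)$.

*Changing the measure.* Let $q,q'$ be densities of $\nu_x,\nu'_x$ with respect to a common measure. We have
$$q'-q=2\sqrt{q'}\big(\sqrt{q'}-\sqrt q\big)-\big(\sqrt{q'}-\sqrt q\big)^2,\qquad\int\big(\sqrt{q'}-\sqrt q\big)^2\le k_x .$$
By the Cauchy–Schwarz and AM–GM inequalities,
$$\mathbb E_{\nu'_x}d-\mathbb E_{\nu_x}d\le2\sqrt{k_x\,\mathbb E_{\nu'_x}d^2}+2Bk_x\le\frac{\mathbb E_{\nu'_x}d^2}{8B}+10Bk_x.\tag{6}$$

*Conclusion.* Combine (4), (5) and (6). Because $\alpha\le\tau$, the terms in $d^2$ have a nonpositive sum. Since $10\alpha<2$ and $\Delta_w\ge0$,
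$$\mathbb E_{\nu'_x}Y_u\le(\alpha-\tau)\Delta_w(x)-\alpha\Delta_v(x)+(2+10\alpha)Bk_x\le-\frac\tau2\Delta_v(x)+4Bk_x .$$
By (3), this is nonpositive at every pair. Hence $\rho^*(M')\le\rho^*$, a contradiction. ∎

### A.4 Proof of Theorem 2

Part (a) follows from Proposition 1, Theorem 1 and (1).

For (b), Lemma 2 gives $\mathrm{sp}(\varphi)\le\kappa$. The MDPs $M$ and $M^\varphi$ have the same circulations, costs and optimal pairs. Let $\mu$ be feasible for $M^\varphi$. Let $M'$ be an alternative to $M$, with divergences $k_x$ and a circulation $f$ of positive surplus. We transform $M'$ in three steps.

1. Shape it with $\varphi$. Its divergences from $M^\varphi$ are $k_x$, and the surplus of $f$ is unchanged.
2. Clip its rewards to $[0,1]$. By admissibility this fixes every outcome of $M^\varphi$, so no divergence increases. By (2), the other outcomes at $x$ have mass at most $k_x$. Each loses at most $\mathrm{sp}(\varphi)$ in reward, so the surplus falls by at most $\mathrm{sp}(\varphi)\sum_xf_xk_x$.
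3. Pad each pair $x$ with weight $k_x\,\mathrm{sp}(\varphi)/\ell$. This restores the lost surplus and leaves the divergence at most $\Lambda k_x$.

Since $k_x=0$ on $\mathcal X^*$, the result is an alternative to $M^\varphi$. Feasibility of $\mu$ gives $\Lambda I_\mu(M')\ge1$. Thus $\Lambda\mu$ is feasible for $M$, and $K(M)\le\Lambda K(M^\varphi)$. Applying this to $M^\varphi$ and $-\varphi$ gives the other inequality. ∎

### A.5 Proof of Theorem 3

**(a)** Put $m:=S-n\ge S/2$. Arrange states $1,\dots,S$ in a cycle, with every action moving to the next state. At states $1,\dots,m$, one action pays $1$ and the other $A-1$ *bad* actions pay $1-n/S$. At the remaining states every action pays $0$. Then $\kappa=n$ and $\ell=n/S$, and exactly the bad pairs lie outside $\mathcal X^*$.

Choose $\varphi$ so that every optimal pair has shaped reward $\rho^*$. In particular, $\varphi(j)=-(j-1)\ell$ for $j\le m$. Bad pairs have shaped reward $\rho^*-\ell\ge0$, so $\varphi$ is admissible.

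In $M^\varphi$, put mass $3/2$ on every pair. If $I_\mu(M')<1$, each bad pair has divergence below $2/3<\ln2$. It then keeps its original outcome with probability above $1/2$, so its mean reward is below $\rho^*$. This circulation is therefore feasible, and
$$K(M^\varphi)\le\tfrac32(A-1)\,m\ell .$$

In $M$, modify one bad pair at state $j$ so that, with probability $\xi$, it pays $1$ and moves to state $1$. The old outcome has $Y_\varphi=-\ell$ and the new one has $Y_\varphi=j\ell$. This gives an alternative whenever $1/(j+1)<\xi<1$. Its divergence $-\ln(1-\xi)$ can be made arbitrarily close to $\ln(1+1/j)\le1/j$. Every feasible circulation thus puts mass at least $j$ on this pair, and
$$K(M)\ge(A-1)\,\ell\,m(m+1)/2 .$$

The ratio of the two bounds is $(m+1)/3\ge(1+S)/6=(1+\kappa/\ell)/6$. Their difference is $(A-1)\ell m(m-2)/2$. This is at least $\kappa SA/32$, because $A-1\ge A/2$, $\ell m\ge\kappa/2$ and $m-2\ge S/4$.

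**(b)** Fix a small $\ell>0$ and put $\rho:=1-\ell$. The states are $1,\dots,m$ with $m=S-2$, a peak $P$ and a trap $Z$. All rewards equal $\rho$ unless stated otherwise.

- At state $j\le m$, one action advances along $1\to\dots\to m\to P$. The step $m\to P$ pays $\rho-\frac12$. Each of the $A-1$ *bad* actions stays at $j$ or moves to $Z$, with equal probability.
- At $P$, every action moves to state $1$ with probability $q$, where $(1-q)\ell=q/2$. Otherwise it stays and pays $1$.
- At $Z$, every action pays $\rho-\frac12$. It moves to state $1$ with probability $1/(2H)$ and otherwise stays.

Let $u(P)=\frac12$, $u(Z)=-H$, and $u=0$ elsewhere. Relative to $\rho$, this potential has gap $H/2$ at bad pairs and zero elsewhere. Hence $\rho^*=\rho$, and the optimal pairs are the advancing pairs and those at $P$. For small $\ell$ we have $H\le\kappa\le H+1$.

Modify one bad pair to reach $P$ with probability $\frac12$, reach $Z$ with probability $1/(8H)$, and otherwise stay, always with reward $\rho$. The mean of $Y_u$ there becomes $\frac14-\frac18>0$. The divergence is at most $\frac12\ln(6H)$. Therefore
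$$K(M)\ge\frac{(S-2)(A-1)H}{\ln(6H)}\ge\frac{HSA}{6\ln(6H)} .$$

Let $\varphi(P)=\frac12$ and $\varphi=0$ elsewhere. This admissible potential moves the penalty of $\frac12$ from the entrance of $P$ to its exit. It remains to show that $K(M^\varphi)\to0$ as $\ell\to0$.

Fix $\eta>0$. Take a circulation with mass $\eta$ on each bad pair and equal masses on the pairs at $Z$. These masses, the outcome probabilities of these pairs, and the cost $\eta m(A-1)H/2$ do not depend on $\ell$. So $I_\mu(M')<1$ forces each of their original outcomes to have probability at least some $p_0>0$ independent of $\ell$.

Take $w(Z)=-p_0/4$ and $w=0$ elsewhere. If $M'$ also agrees with $M^\varphi$ on optimal pairs, the mean of $Y_w$ under $M'$ is

- zero at optimal pairs,
- at most $\ell-p_0^2/4$ at bad pairs, and
- at most $\ell-p_0/2+p_0/4$ at $Z$.

The circulation is thus feasible once $\ell\le p_0^2/4$. Since $\eta$ was arbitrary, the claim follows. ∎

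### A.6 Proof of Theorem 4

Equivalent rewards have the same mean on every recurrent class of every deterministic policy. They therefore give every circulation the same cost, and they share $\rho^*$, $\mathcal X^*$ and $C$. Let $f\ge1$ be a circulation of cost $C$.

*Lower bound.* In $M'$, pad one pair $x\notin\mathcal X^*$ with any weight $\beta>C/\ell$. The surplus of $f$ becomes $-C+\beta f_x\ell>0$. We obtain an alternative at divergence at most $\ln(1+\beta)$.

Hence every feasible $\mu$ has $\mu_x\ge1/\ln(1+C/\ell)$ outside $\mathcal X^*$. Adding a circulation of cost zero gives the same bound on $\mathcal X^*$. By Definition 3, $c(\mu)\ge C/\ln(1+C/\ell)$.

*Upper bound.* The reward $r^\circ_x$ is the mean reward of $x$ in $M^v$. It is therefore $\Pi$-equivalent to the original, and it is at least $-\kappa$ by Lemma 2.

Let $\mu$ be the circulation of Lemma 1. Since $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$, we have, outside $\mathcal X^*$,
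$$\mu_x=\frac12+\frac\ell{\Delta_v(x)}\ge\frac1{\ln(1+\Delta_v(x)/\ell)} .$$
Suppose an alternative to $M^\circ$ has $I_\mu<1$. At each $x\notin\mathcal X^*$, its divergence $k_x$ is then below $\ln(1+\Delta_v(x)/\ell)$. It pays $r^\circ_x$ with probability at least $e^{-k_x}$, so its mean reward at $x$ is at most
$$1-e^{-k_x}\big(\ell+\Delta_v(x)\big)<1-\ell=\rho^* .$$
On $\mathcal X^*$ its reward is $\rho^*$. Its average reward cannot exceed $\rho^*$, a contradiction.

So $\mu$ is feasible. As $\sum_x\Delta_v(x)\le\sum_xf_x\Delta_v(x)=C$,
$$K(M^\circ)\le\sum_{x\notin\mathcal X^*}\Big(\frac{\Delta_v(x)}2+\ell\Big)\le\frac C2+\ell SA.\qquad∎$$

### A.7 Proof of Proposition 1

Constants in this subsection may depend on the MDPs involved, but not on $T$. We use exponential concentration of empirical frequencies in finite irreducible Markov chains. We also use that average rewards are continuous in the parameters when the transition supports are fixed.

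**(a)** Fix an alternative $M'$ on which the learner is consistent, and let $U:=\mathcal X^*(M)\cap\mathcal X^*(M')$. The two MDPs agree on $U$. No nonzero circulation is supported on $U$, since its average reward would equal both $\rho^*$ and $\rho^*(M')$.

Thus $U$ contains no closed sub-MDP. In any $S+1$ consecutive steps, any learner plays a pair outside $U$ with conditional probability bounded away from zero. So for some $\eta>0$, it does so at least $2\eta T$ times, except with probability $e^{-\Omega(T)}$.

Let $E$ be the event that fewer than $\eta T$ plays fall outside $\mathcal X^*(M)$. Apart from the exceptional event, $E$ forces at least $\eta T$ plays outside $\mathcal X^*(M')$. Consistency and Markov's inequality give $\Pr_M(E)\to1$ and $\Pr_{M'}(E)\le T^{-1+o(1)}$. By the chain rule and data processing,
$$\sum_x\mathbb E_M[N_x]\,\mathrm{KL}(\nu_x\|\nu'_x)\ge(1-o(1))\ln T .$$

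Append to the trajectory a return to the initial state of bounded expected length. The expected counts then form a circulation $\mu^T$ with $c(\mu^T)\le\mathrm{Reg}(M,\mathfrak L,T)+O(1)$.

Suppose the lower limit in (a) is finite. Along a subsequence attaining it, $\mu^T/\ln T$ is bounded outside $\mathcal X^*$, and we may assume it converges there. A projection of a polyhedral cone is closed, so the limit extends to a circulation. That circulation satisfies the constraint of every alternative under consideration, and its cost is at most the lower limit. This proves both claims.

**(b)** Put $\lambda:=\ln T$, $J:=\ln\lambda$ and $\epsilon:=\lambda^{-1/8}$, and round durations up.

To *fall back* means to act uniformly at random for $\lambda^2$ steps, and then to follow a policy that is optimal from every state in the resulting empirical MDP. In any fixed communicating MDP, that policy is truly optimal with probability $1-e^{-\Omega(\lambda^2)}$. Falling back therefore has regret $O(\lambda^2)$.

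The learner $\mathfrak L^*$ has three stages.

1. *Estimate.* Act uniformly for $\sqrt\lambda$ steps. A *candidate* is a communicating MDP with exactly the observed outcomes, whose probabilities are within $\epsilon$ of the observed frequencies. Keep the candidates with the most optimal pairs. Among these, choose $\tilde M$ and a feasible circulation $\mu\in[1/J,J]^{\mathcal X}$ of $\tilde M$, with cost within $1/J$ of the infimum over all such choices. Fall back if there is no such choice.

2. *Explore.* Follow $\pi(a|s)\propto\mu_{s,a}$ for $(1+1/J)\lambda\|\mu\|_1$ steps. Let $\tilde\pi$ be uniform over the optimal pairs of $\tilde M$ at states that have one, and uniform over all actions elsewhere. For each recurrent class of $\tilde\pi$ in $\tilde M$, act uniformly until the class is reached, for at most $\sqrt\lambda$ steps, and then follow $\tilde\pi$ for $\lambda^2$ steps.

3. *Commit.* Let $Q$ be the likelihood of the outcomes of stage 2, averaged over independent uniform priors on the supports of $\tilde M$. Call an MDP *plausible* if its likelihood, a product of point masses, is at least $Q/T$. Let $\bar\rho$ be the supremum of the optimal average rewards of plausible MDPs. Follow $\tilde\pi$ in blocks of $\lambda^2$ steps, and fall back as soon as a block averages less than $\bar\rho-\epsilon$.

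*Consistency.* Fix any communicating MDP. Summing over the histories with $Q>0$ shows that it is implausible with probability at most $1/T$. That event contributes $O(1)$ regret. Otherwise $\bar\rho$ is at least its optimal average reward.

The first two stages take $O(\lambda^2)$ steps. The policy $\tilde\pi$ is one of finitely many, and it enters a recurrent class in bounded expected time. Either that class consists of optimal pairs, or, for large $T$, it triggers the fallback within $O(1)$ expected blocks. The regret is thus $O(\lambda^2)$.

The same argument shows that an event of probability $e^{-\lambda^{\Omega(1)}}$ in the first two stages contributes only $O(1)$ regret. We discard such events below.

*Regret of the first two stages.* Now let the true MDP $M$ have finitely many outcomes. Then $M$ is a candidate, and every candidate has the same supports and probabilities within $2\epsilon$. By continuity, the optimal pairs of every candidate lie in $\mathcal X^*$ for large $T$. So $M$ is kept, and $\mathcal X^*(\tilde M)=\mathcal X^*$.

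A feasible circulation of $M$ can be made positive at arbitrarily small extra cost, and it then lies in $[1/J,J]^{\mathcal X}$ for large $T$. The chosen cost is therefore at most $K(M)+o(1)$.

The chain of $\pi$ has hitting times $J^{O(1)}$. By the Markov chain tree formula, its stationary law in $M$ is within a factor $1\pm O(\epsilon)$ of $\mu/\|\mu\|_1$. Playing $\tilde\pi$ inside a recurrent class uses only optimal pairs. Hence the first two stages have regret at most $(K(M)+o(1))\lambda$.

By concentration, the counts $N_x$ and empirical laws $\hat\nu_x$ of stage 2 satisfy
$$N_x\ge(1-O(\epsilon))(1+1/J)\lambda\mu_x,\qquad\|\hat\nu_x-\nu_x\|_1=O(\epsilon).$$
On $\mathcal X^*$ we have, more strongly, $N_x=\Omega(\lambda^2)$ and $\|\hat\nu_x-\nu_x\|_1=O(\lambda^{-1/2})$.

*Regret of the last stage.* We claim that $\bar\rho\le\rho^*+O(\lambda^{-1/2})$. This is trivial if $\rho^*=1$, so assume $\ell>0$.

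Let $M'$ be plausible. The mixture $Q$ is within a factor $\lambda^{O(1)}$ of the maximum likelihood, so
$$\sum_xN_x\mathrm{KL}(\hat\nu_x\|\nu'_x)\le\lambda+O(J).$$
Pinsker's inequality gives $\|\nu'_x-\nu_x\|_1=O(\lambda^{-1/2})$ on $\mathcal X^*$.

The laws $\tilde\nu_x$ of $\tilde M$ agree with $\hat\nu_x$ entrywise up to a factor $1\pm O(\epsilon)$. Comparing cross-entropies and entropies separately gives $\mathrm{KL}(\tilde\nu_x\|\nu'_x)\le(1+O(\epsilon))\mathrm{KL}(\hat\nu_x\|\nu'_x)+O(\epsilon)$. For large $T$ it follows that
$$\sum_x\mu_x\mathrm{KL}(\tilde\nu_x\|\nu'_x)\le1-\frac1{2J}.$$

Replace $\nu'_x$ by $\tilde\nu_x$ on $\mathcal X^*$, and pad every other pair with weight $J^{-3}$. The last sum stays below one. Lemma 3, applied to $\tilde M$, gives a certificate $w$ of $\tilde M$ with
$$\mathbb E_{\nu'_x}\big[r-\rho^*(\tilde M)+w(s')-w(s)\big]\le-J^{-3}\big(1-\rho^*(\tilde M)\big)\qquad(x\notin\mathcal X^*).$$
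Its span is at most $\kappa(\tilde M)=O(1)$.

The gaps of $w$ on $\mathcal X^*$ vanish in $\tilde M$, so they are $O(\epsilon)$ in $M$. The fixed linear system "$\Delta_{w'}=0$ on $\mathcal X^*$" for $M$ is solvable, and therefore has a solution $w'$ within $O(\epsilon)$ of $w$. Since $\epsilon=o(J^{-3})$, the mean $\mathbb E_{\nu'_x}Y_{w'}$ is nonpositive outside $\mathcal X^*$. On $\mathcal X^*$ it is $O(\lambda^{-1/2})$. These bounds are uniform in $M'$, which proves the claim.

Stage 3 thus begins in an optimal recurrent class, with a threshold below $\rho^*-\epsilon/2$. It falls back with probability at most $Te^{-\Omega(\epsilon^2\lambda^2)}$, and otherwise plays only optimal pairs. Its regret is $O(1)$. ∎
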